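# On a short convergence proof for the Conservative Partition Refinement (CPR) method

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a two-stage stochastic linear program whose recourse is convex in a compactly supported random vector. A partition of the support into boxes gives a Jensen lower bound and a worst-case Edmundson–Madansky upper bound. The main theorem of Gamboa, Valladão and Street states that both bounds are monotone under refinement, and that optimal values and solutions converge. We give a short proof in which the two bounds are the minimum and the maximum of one expectation over one set of random vectors. Refinement shrinks this set, which gives monotonicity, and a one-line variance bound gives convergence.

The convergence claim is false as printed, even for the refinement rule proposed with it. We prove it under two conditions: an explicit measure of cell size tends to zero, and the recourse is almost surely continuous in the uncertainty, which is automatic for affine data. The upper bounds then converge, and every feasible cluster point of the solutions is optimal. The lower bounds converge if their solutions have such a cluster point, as they do when the feasible set is compact. The condition on the cells is necessary if the bounds are to converge on every instance.

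**Keywords** two-stage stochastic programming · partition refinement · Jensen and Edmundson–Madansky bounds

**Mathematics Subject Classification (2010)** 90C15

## 1 Introduction

In a two-stage stochastic program, a decision is taken before a random vector is observed and is corrected afterwards at a cost. The expected cost of the correction usually has to be approximated. When this cost is convex in the random vector, one can cut the support into cells and bound the expectation on each cell. Jensen's inequality gives a lower bound, and the Edmundson–Madansky inequality [11] gives an upper bound.

The scheme goes back to Huang, Ziemba and Ben-Tal [7]. Birge and Wets [2] studied its limit through epi-convergence, Frauendorfer [4] obtained monotone bounds for dependent components, and Gassmann and Ziemba [6] computed an upper bound from the mean by linear programming. The CPR method of Gamboa, Valladão and Street [5] minimizes this last bound over the first-stage decision. Their Theorem 1 asserts monotonicity and convergence along any refining sequence of partitions.

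The proofs known to us treat the two bounds separately. The one in [5] uses a lemma on the convex hull of a graph, a cell-splitting computation for each bound, Riemann sums and epi-convergence. The treatment of Yee [16], written for Markov decision processes, also develops each bound separately, and passes to the limit through uniform convergence of convex functions.

Our aim is to handle both bounds, for both monotonicity and convergence, with a single definition. We consider all random vectors that lie in the same cell as the true one and have the same mean on each cell. The proof then uses Jensen's inequality, the tower property, bounded convergence, and the continuity of a linear program's value in its right-hand side. It needs no Lipschitz constants, uniform convergence or epi-convergence theory.

The ingredients are classical, and what we offer is their arrangement. Reading the two bounds as extremes of a moment problem is standard [2, 6, 13]. Placing the approximate and true data on one probability space is the approach of Kuhn [9] and of Kuhn, Parpas and Rustem [10], which is the closest to ours. Spreading mass to the vertices of a cell is used in [4, 11, 12]. Nested ambiguity sets that shrink to one distribution appear in Mehrotra and Papp [14]. The variance bound is the Bhatia–Davis inequality [1], and testing convergence on a second moment is Korovkin's idea [8]. Our last step is the usual argument for monotone sequences of functions [15, Chapter 7], written out directly.

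The contributions are:

- A short proof of the monotonicity statements of [5, Theorem 1], with no additional hypothesis.
- A proof, by the same device, of the convergence statement in corrected form. It assumes a condition on cell size and almost sure continuity. For the lower bounds it also assumes that their solutions have a feasible cluster point.
- A proof that the condition on cell size is the weakest that works for all instances, and examples showing that the other corrections cannot be omitted.

Section 2 recalls the bounds and Section 3 reformulates them. Section 4 states the results, Section 5 gives the examples, and Section 6 concludes. The whole proof of the main theorem is in Appendix A.

## 2 Existing methods

### 2.1 Notation

As in [5], the problem is

$$z^*:=\inf_{x\in X}\big\{f(x):=c^Tx+\mathbb E[Q(x,\xi)]\big\},\tag{1}$$

where

$$Q(x,\xi):=\min\{q^Ty:\ Wy\ge h(\xi)-T(\xi)x,\ y\ge0\}.\tag{2}$$

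The set $X\subseteq\mathbb R^{d_x}$ is nonempty, and $\xi$ has compact support $\Xi\subset\mathbb R^{d_\xi}$. The function $Q$ is finite on $X\times\operatorname{co}(\Xi)$, and $Q(x,\cdot)$ is convex for each $x\in X$. We write $S$ for the set of optimal solutions of (1).

A *partition* $\mathcal P_n$ is a finite family of boxes $\Xi^k=\prod_i[a_i^k,b_i^k]$, called cells, whose union is $\Xi$ and whose pairwise intersections have probability zero. A sequence of partitions is *refining* if each cell of $\mathcal P_{n+1}$ lies in a cell of $\mathcal P_n$. Put $p^k=\mathbb P(\xi\in\Xi^k)$ and $\bar\xi^k=\mathbb E[\xi\mid\xi\in\Xi^k]$. Sums over $k$ run over the cells of $\mathcal P_n$ with $p^k>0$.

We use two textbook facts. First, linear programming duality gives

$$Q(x,\xi)=\max_{\lambda\in\Lambda}\ \lambda^T\big(h(\xi)-T(\xi)x\big),\tag{3}$$

where $\Lambda$ is the finite set of vertices of $\{\lambda\ge0:W^T\lambda\le q\}$. Hence $Q(\cdot,\xi)$ is the restriction to $X$ of a continuous convex function.

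Second, a finite convex function $g$ on a box is bounded and Borel. It satisfies Jensen's inequality $g(\mathbb E\eta)\le\mathbb E g(\eta)$ for every random vector $\eta$ in the box [3, Section 10.2].

### 2.2 Existing lower bound

Evaluating the recourse at the mean of each cell gives

$$z_n^L:=\inf_{x\in X}\Big\{f_n^L(x):=c^Tx+\sum_kp^k\,Q(x,\bar\xi^k)\Big\}.\tag{4}$$

### 2.3 Existing upper bound

Let $e_j^k$ be the vertices of $\Xi^k$. Let $\mathcal D(\bar\xi^k)$ be the set of probability vectors $\delta$ with $\sum_j\delta_je_j^k=\bar\xi^k$. The CPR method solves

$$z_n^U:=\inf_{x\in X}\Big\{f_n^U(x):=c^Tx+\sum_kp^k\max_{\delta\in\mathcal D(\bar\xi^k)}\sum_j\delta_j\,Q(x,e_j^k)\Big\}.\tag{5}$$

We write $x_n^L$ and $x_n^U$ for any minimizers of (4) and (5). A statement about either sequence presumes that its terms exist for all large $n$. By (3), both $f_n^L$ and $f_n^U$ are continuous on $X$.

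## 3 Proposed reformulation of the two bounds

Let $C_n$ be the cell of $\mathcal P_n$ that contains $\xi$. It is almost surely unique. We call a random vector $\eta$ an ***$n$-proxy*** if, almost surely,

$$\eta\in C_n\qquad\text{and}\qquad\mathbb E[\eta-\xi\mid C_n]=0.\tag{6}$$

Only the joint law of $(\xi,\eta)$ matters, so a proxy may use additional randomness.

Appendix A shows that $f_n^L(x)$ and $f_n^U(x)$ are the least and the greatest expected cost of $x$ over all $n$-proxies. It also shows that the distance from any proxy to $\xi$ is controlled by

$$V_n:=\sum_kp^k\sum_i(b_i^k-\bar\xi_i^k)(\bar\xi_i^k-a_i^k).\tag{7}$$

Since $V_n\le\frac14\sum_kp^k\operatorname{diam}(\Xi^k)^2$, we have $V_n\to0$ whenever the cell diameters tend to zero, uniformly or merely in probability.

## 4 Convergence of the CPR method

The convergence statement uses two conditions.

**(A)** $V_n\to0$.

**(B)** For each $x\in X$, the function $Q(x,\cdot)$ on $\Xi$ is continuous at $\mathbb P$-almost every point.

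By (3), condition (B) holds whenever $h$ and $T$ are continuous, and in particular when they are affine. By convexity, it also holds whenever the boundary of $\Xi$ has probability zero.

**Theorem 1.** *Let $\{\mathcal P_n\}$ be a refining sequence of partitions.*

*1.1 The sequence $\{z_n^U\}$ is non-increasing, and $z_n^U\ge z^*$.*

*1.2 The sequence $\{z_n^L\}$ is non-decreasing, and $z_n^L\le z^*$.*

*1.3 Assume (A) and (B). Then $z_n^U\to z^*$, and every cluster point in $X$ of $\{x_n^U\}$ or of $\{x_n^L\}$ belongs to $S$. If $\{x_n^L\}$ has a cluster point in $X$, then $z_n^L\to z^*$.*

The proof is in Appendix A. It requires neither compactness nor convexity of $X$. Under the usual assumptions on $X$, part 1.3 takes the form stated in [5].

**Corollary 1.** *Let $\{\mathcal P_n\}$ be refining, and assume (A) and (B). Suppose that $X$ is compact, or that $X$ is closed and convex and $S$ is nonempty and bounded. Then $x_n^L$ and $x_n^U$ exist for large $n$, their distances to $S$ tend to zero, and $z_n^L\to z^*\leftarrow z_n^U$. If $S=\{x^*\}$, both sequences of solutions converge to $x^*$.*

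Condition (A) is not stated in [5], but it cannot be weakened as a hypothesis on the partitions.

**Proposition 1.** *Fix the law of $\xi$ and a refining sequence for which (A) fails. Then there are an index $i$ and a number $t$ such that $z_n^U-z_n^L\not\to0$ for the instance $X=\{0\}$, $Q(x,\xi)=(\xi_i-t)^+$.*

These two results are proved in Appendices B and C. Together they show that the bounds converge on every instance with compact $X$ and continuous data if and only if (A) holds.

Theorem 1 also covers everything that the argument in [5] can deliver. That argument identifies the limit of the solutions only when the limit exists. It also takes for granted that the sums $\sum_kp^k\sup_{\Xi^k}Q(x,\cdot)$ and $\sum_kp^k\inf_{\Xi^k}Q(x,\cdot)$ converge to $\mathbb E[Q(x,\xi)]$. We use (A) and (B) only to obtain the pointwise limits (11) below. On any instance where those sums converge, (11) is immediate because a proxy lies in $C_n$, so the conclusions of 1.3 hold there too.

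## 5 Examples

The following examples show that part 1.3 cannot be proved as printed in [5]. Each recourse function has the form (2), and $c=0$ unless stated otherwise.

### 5.1 Refinement alone does not give convergence

Let $X=\{0\}$, let $\xi$ be uniform on $[0,1]^3$, and let

$$Q(x,\xi)=\xi_3+(\xi_1+\xi_2-\tfrac32)^+.$$

The rule SAWPR of [5, Section 4.1] maximizes $Q$ over the convex hull of the projections of a cell's mean onto its facets. It then cuts the coordinate in which the maximizer differs from the mean.

For a cell $[0,1]^2\times[a,b]$, we have $\xi_1+\xi_2\le\frac32$ on this hull. The unique maximizer is therefore $(\frac12,\frac12,b)$, and the rule only ever cuts the third coordinate. The worst-case vertex law puts mass $\frac12$ on $\xi_1=\xi_2=1$. Hence, for all $n$,

$$z_n^L=\tfrac12,\qquad z^*=\tfrac12+\tfrac1{48},\qquad z_n^U=\tfrac34.$$

### 5.2 The solutions may oscillate when the optimum is not unique

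Let $X=[0,1]$, let $\xi$ be uniform on $[0,1]^2$, and let

$$Q(x,\xi)=x\,|\xi_1-\tfrac13|+(1-x)\,|\xi_2-\tfrac13|.$$

Use dyadic grids with sides $2^{-r}$ and $2^{-s}$, for $(r,s)=(1,0),(1,2),(3,2),(3,4),\dots$. Conditions (A) and (B) hold, and $f\equiv\frac5{18}$.

In each coordinate, only the interval containing $\frac13$ produces an error, and $\frac13$ divides that interval in the ratio $1:2$ or $2:1$. With $\varepsilon(x)=x4^{-r}+(1-x)4^{-s}$, this gives

$$f_n^L(x)=\tfrac5{18}-\tfrac19\varepsilon(x),\qquad f_n^U(x)=\tfrac5{18}+\tfrac29\varepsilon(x).$$

Each approximate problem has a unique minimizer, and both sequences of minimizers alternate between $0$ and $1$.

### 5.3 The lower bounds may stall without a cluster point or without (B)

Let $\xi$ equal $0$ with probability $\frac12$ and be uniform on $[0,1]$ otherwise. Use dyadic partitions. Then (A) holds and every $\bar\xi^k$ is positive.

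First take $X=[0,1]\times[0,\infty)$, $c=(-\frac12,0)$ and $Q(x,\xi)=(x_1-\xi x_2)^+$. Condition (B) holds. The atom at $0$ gives $f\ge0=f(0)$, so $z^*=0$. Yet $z_n^L=-\frac12$ for every $n$, attained at $x_1=1$ with $x_2$ large.

Next take $X=\{0\}$, and let $Q(x,\xi)=h(\xi)$ equal $1$ at $\xi=0$ and $0$ elsewhere. This function is convex on $[0,1]$ but violates (B). Here $z^*=\frac12$, while $z_n^L=0$ for every $n$.

## 6 Conclusions

The two bounds of the CPR method are the extremes of one expectation over the set of proxies. They are monotone because refinement shrinks that set. Under (A) and (B) they converge pointwise, because every proxy is then close to $\xi$. Optimal values and solutions follow as described in Theorem 1 and Corollary 1. A refinement rule that is to converge on every instance must enforce (A), and the rule proposed in [5] does not always do so.

## 7 Appendix

### A Proof of Theorem 1

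For a fixed $x\in X$, write $g=c^Tx+Q(x,\cdot)$, so that $f(x)=\mathbb E g(\xi)$.

**Lemma 1.** *As $\eta$ ranges over the $n$-proxies,*

$$f_n^L(x)=\min_\eta\mathbb E g(\eta),\qquad f_n^U(x)=\max_\eta\mathbb E g(\eta).\tag{8}$$

**Proof of Lemma 1.** Condition on $C_n=\Xi^k$. A proxy $\eta$ then lies in $\Xi^k$ and has mean $\bar\xi^k$. By Jensen's inequality, the mean of $g(\eta)$ is at least $g(\bar\xi^k)$, with equality for $\eta=\bar\xi^k$. This gives the minimum.

For the maximum, round each coordinate $\eta_i$ at random to $a_i^k$ or $b_i^k$, with the probabilities that make its expected value $\eta_i$. The result is again a proxy, and by Jensen's inequality the rounding does not decrease $\mathbb E g$. So it suffices to maximize over vertex-valued proxies. Their conditional laws are exactly the elements of $\mathcal D(\bar\xi^k)$, chosen freely for each $k$. This gives $f_n^U(x)$. ∎

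**Proof of Theorem 1.**

*1.1 and 1.2.* The vector $\xi$ is an $n$-proxy for every $n$. The cell $C_{n+1}$ lies in $C_n$ and determines it, so by the tower property every $(n+1)$-proxy is an $n$-proxy. Thus (8) gives

$$f_n^L\le f_{n+1}^L\le f\le f_{n+1}^U\le f_n^U.\tag{9}$$

Take infima over $X$.

*1.3.* A random variable $Z\in[a,b]$ with mean $\mu$ satisfies

$$\operatorname{Var}Z=(b-\mu)(\mu-a)-\mathbb E[(b-Z)(Z-a)]\le(b-\mu)(\mu-a).$$

Apply this to each coordinate on each cell. Every $n$-proxy, including $\xi$, is then within $\sqrt{V_n}$ of $\mathbb E[\xi\mid C_n]$ in $L^2$. Hence every $n$-proxy $\eta$ satisfies

$$\mathbb E\|\eta-\xi\|^2\le4V_n.\tag{10}$$

By (A), the proxies attaining the extremes in (8) tend to $\xi$ in probability. The function $g$ is bounded and, by (B), almost surely continuous. Bounded convergence gives

$$f_n^L(x)\uparrow f(x)\quad\text{and}\quad f_n^U(x)\downarrow f(x)\qquad\text{for every }x\in X.\tag{11}$$

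In particular, $\lim_nz_n^U=\inf_n\inf_xf_n^U(x)=\inf_xf(x)=z^*$.

Finally, let $(x_n,z_n)$ stand for either $(x_n^L,z_n^L)$ or $(x_n^U,z_n^U)$. In both cases $\lim z_n\le z^*$, and (9) gives $f_m^L(x_n)\le z_n$ for $n\ge m$. Let $\bar x\in X$ be a cluster point of $\{x_n\}$. Since $f_m^L$ is continuous, $f_m^L(\bar x)\le\lim z_n$. Letting $m\to\infty$ yields

$$z^*\le f(\bar x)\le\lim z_n\le z^*.$$

So $\bar x\in S$ and $z_n\to z^*$. ∎

### B Proof of Corollary 1

It suffices to show that, for large $n$, the minimizers exist and lie in a fixed compact subset of $X$. Theorem 1 then puts all their cluster points in $S$, and the claims follow. For compact $X$ there is nothing more to prove.

In the other case, let

$$Y_n=\{x\in X:\ f_n^L(x)\le z_n^U+1/n\}.$$

These sets are closed and convex. They decrease by (9), and their intersection is $S$ by (11) and the limit $z_n^U\to z^*$.

Take a closed ball $B$ containing $S$ in its interior. The compact sets $Y_n\cap\partial B$ decrease and have empty intersection, so they are empty for large $n$. Since $Y_n$ is convex and contains $S$, it then lies in $B$. Outside $Y_n$, both $f_n^L$ and $f_n^U$ exceed $z_n^U+1/n$. Hence both attain their infima, and all their minimizers lie in $X\cap B$. ∎

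### C Proof of Proposition 1

Let $G_n(i,t)=z_n^U-z_n^L$ for the instance $Q=(\xi_i-t)^+$. Consider a cell $\Xi^k$ with $i$-th side $[a,b]$, and put $\mu=\bar\xi_i^k$. If $a=b$, the cell contributes nothing to $G_n(i,t)$.

Otherwise, every $\delta\in\mathcal D(\bar\xi^k)$ has the same $i$-th marginal, namely the law on $\{a,b\}$ with mean $\mu$. The cell therefore contributes $p^k$ times

$$\frac{b-\mu}{b-a}(a-t)^++\frac{\mu-a}{b-a}(b-t)^+-(\mu-t)^+.$$

As a function of $t$, this is a tent with base $[a,b]$ and height $(b-\mu)(\mu-a)/(b-a)$. Summing the areas gives

$$V_n=2\sum_i\int_{\mathbb R}G_n(i,t)\,dt.$$

By parts 1.1 and 1.2 of Theorem 1, $0\le G_n\le G_1$. If $G_n(i,t)\to0$ for all $i$ and $t$, dominated convergence would give $V_n\to0$, contrary to the hypothesis. ∎
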